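# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE SEMI-RECURSIVE CONDITIONAL DISTRIBUTION ESTIMATOR WITH MIXING FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, without Bernstein blocks, of Bouadjemi's central limit theorem for the semi-recursive kernel estimator of a conditional distribution function with a functional covariate. The published statement invokes a hypothesis (H6) that is never formulated, and we show that the stated hypotheses alone do not suffice. We keep those hypotheses, take a $C^1$ kernel on $[0,1]$, and prove the theorem under either of two forms of (H6). One involves only joint small-ball probabilities and mixing coefficients. The other consists of the block-length condition and the negligibility of covariances on which the original argument relies.

*2020 Mathematics Subject Classification.* 62G05, 62G20, 60F05.

*Key words and phrases.* Semi-recursive estimator, conditional distribution function, functional data, strong mixing, characteristic function.

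## 1. Introduction

Kernel estimation of a conditional distribution function given a functional covariate was developed by Ferraty, Laksaci and Vieu [10]. For functional regression, asymptotic normality under strong mixing is due to Masry [14].

Recursive kernel estimators go back to Wolverton and Wagner [19]. Their asymptotic normality in regression was obtained by Roussas and Tran [18] and Amiri [1] for mixing vectors, and by Amiri, Crambes and Thiam [2] for independent functional data. Amiri and Thiam [3] proved consistency for mixing functional data. Recursive estimators of the conditional distribution function were studied by Bouadjemi [5] and, for independent real data, by Merai [15]. Our subject is Theorem 3.1 of Bouadjemi [6], which treats the semi-recursive estimator with mixing functional data.

The proofs in [1, 6, 14] compute the variance of a dependent sum, cut the sum into large and small blocks, discard the small ones, decouple the large ones, and treat the denominator separately. Lindeberg's method avoids blocks; see Rio [17], Dedecker [8], Coulon-Prieur and Doukhan [7], Neumann [16] and, for density estimation under strong mixing, El Machkouri [9]. The work closest to ours is that of Bardet, Doukhan, Lang and Ragache [4]. Our starting inequality (4.4) is the idea of their Lemma 3, and telescoping over the past is borrowed from [7, 8, 9, 17].

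Our contribution is to combine these ideas so that little remains to be proved. Fieller's device for ratios [12] reduces the theorem to the sign of one sum, so no law of large numbers is needed for the denominator. We leave the summands $\xi_k$ uncentred, so that $e^{\mathrm it\xi_k}-1$ vanishes unless $X_k$ falls in a small ball. Under the small-ball form of (H6), a single telescoping identity then disposes of all the dependence. That step uses no Taylor expansion and no Gaussian replacement, and the variance of the dependent sum is never computed.

The statement in [6] has to be completed before it can be proved. It assumes (H1)–(H6), but only (H1)–(H5) are listed, and these are insufficient (Proposition 3.6). We therefore supply (H6), in two alternative forms. Form (i) follows from the usual joint small-ball assumption with arithmetic mixing of order $a>2$ (Proposition 3.5). Form (ii) records what the proof in [6] uses without listing it. It needs a separate, second-order lemma, which we include so that the setting of that proof is covered too.

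Section 2 defines the estimator. Section 3 states the theorem and deduces it from its lemmas. The Appendix proves the auxiliary results.

## 2. Model and Notations

Let $(X_k,Y_k)_{k\ge1}$ be a strictly stationary sequence in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Write $\mathcal G_j^k$ for the $\sigma$-algebra generated by the observations with indices from $j$ to $k$.

**Definition 2.1.** The strong mixing coefficients of the sequence are
$$\alpha(l)=\sup\{|P(A\cap B)-P(A)P(B)|:\ k\ge1,\ A\in\mathcal G_1^k,\ B\in\mathcal G_{k+l}^\infty\}.$$

For complex variables put $\operatorname{Cov}(V,W)=EVW-EV\,EW$. If $V$ is $\mathcal G_1^k$-measurable and $W$ is $\mathcal G_{k+l}^\infty$-measurable, then
$$|\operatorname{Cov}(V,W)|\le16\,\alpha(l)\,\|V\|_\infty\|W\|_\infty.\tag{2.1}$$
This is Ibragimov's inequality [13, Theorem A.5], which has constant $4$ for real variables, applied to real and imaginary parts.

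Let $F^u(t)=P(Y_1\le t\mid X_1=u)$ be a regular version of the conditional distribution function. Fix $(x,y)$, and put $F=F^x(y)$ and $\phi_x(h)=P(d(x,X_1)<h)$. Let $a_k,b_k$ be positive bandwidths tending to $0$, let $H$ be a distribution function, and let $K$ be a $C^1$ function on $[0,1]$. Set
$$A_k=\{d(x,X_k)<a_k\},\qquad K_k=K\Big(\frac{d(x,X_k)}{a_k}\Big)\mathbf 1_{A_k},\qquad H_k=H\Big(\frac{y-Y_k}{b_k}\Big),\qquad w_k=\frac{K_k}{EK_k}.$$
As the definition requires, $EK_k\neq0$ for all $k$. The semi-recursive estimator is
$$\widehat F^x(y)=\frac{\widehat F_N}{\widehat F_D},\qquad \widehat F_N=\frac1n\sum_{k=1}^nw_kH_k,\qquad \widehat F_D=\frac1n\sum_{k=1}^nw_k,$$
with an arbitrary value when $\widehat F_D=0$. We abbreviate
$$\phi_k=\phi_x(a_k)=P(A_k),\qquad s_n=\sqrt{n\phi_n},\qquad \rho_k=\phi_n/\phi_k.$$
The constants $C$, and those in $O(\cdot)$, never depend on $j$, $k$ or $n$.

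## 3. The Main Result

The first five hypotheses are those of [6]. There the symbol $\beta_1$ denotes both a Hölder exponent and a limit; we call the limit $\gamma_1$. The exponent $r$ in (H3) is left unspecified in [6], and we need only $r=1,2$.

**(H1)** $\phi_x(h)>0$ for every $h>0$.

**(H2)** There are $\beta_1,\beta_2>0$ such that, for $u_1,u_2$ in a neighbourhood $N_x$ of $x$ and $t_1,t_2\in\mathbb R$,
$$|F^{u_1}(t_1)-F^{u_2}(t_2)|\le C\big(d(u_1,u_2)^{\beta_1}+|t_1-t_2|^{\beta_2}\big).$$

**(H3)** With $\delta_k=a_k^{\beta_1}+b_k^{\beta_2}$, as $n\to\infty$:

- (i) $\phi_x(sa_n)/\phi_n\to\beta_x(s)$ for each $s\in[0,1]$;
- (ii) $s_n\to\infty$ and $\frac{s_n}{n}\sum_{k\le n}\delta_k\to0$;
- (iii) $\frac1n\sum_{k\le n}\rho_k^r\to\gamma_r<\infty$ for $r=1,2$.

**(H4)** $H'$ is bounded and even, and $\int|t|^{\beta_2}H'(t)\,dt<\infty$.

**(H5)** $\alpha(l)\le c\,l^{-a}$ for some $a,c>0$.

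The missing hypothesis is supplied as follows.

**(H6)** There are integers $v_n\ge1$ with $\sqrt{n/\phi_n}\,\alpha(v_n)\to0$ for which **at least one** of the following holds.

- (i) $\displaystyle \Delta_n:=\frac{\phi_n}{n}\sum_{\substack{1\le j<k\le n\\ k-j<v_n}}\frac{\min\{P(A_j\cap A_k)+\phi_j\phi_k,\ \alpha(k-j)\}}{\phi_j\phi_k}\to0$.
- (ii) $v_n=o(s_n)$, and $\displaystyle\frac{\phi_n}{n}\sum_{\substack{j,k\le n\\ j\ne k}}|\operatorname{Cov}(w_jH_j^p,w_kH_k^q)|\to0$ for $p,q\in\{0,1\}$.

In (ii), the conditions on $v_n$ are those introduced inside the proof of Lemma 3.4 of [6]. The covariance sums are those omitted without justification in the proof of Lemma 3.3 of [6], here taken in absolute value. Neither form requires monotone bandwidths.

Put
$$M_r=K^r(1)-\int_0^1(K^r)'(s)\beta_x(s)\,ds\quad(r=1,2),\qquad \sigma^2=F(1-F)\,\gamma_1\frac{M_2}{M_1^2}.$$

**Theorem 3.1.** *Assume (H1)–(H6), and suppose that $\sigma^2$ is defined and nonzero, that is, $M_1\ne0$ and $F(1-F)\gamma_1M_2\neq0$. Then*
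$$\Big(\frac{n\phi_x(a_n)}{\sigma^2}\Big)^{1/2}\big(\widehat F^x(y)-F^x(y)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

*Proof.* For $z\in\mathbb R$ consider
$$S_n(z)=s_n(\widehat F_N-F\widehat F_D)-z\widehat F_D=\sum_{k=1}^n\xi_k,\qquad \xi_k=\frac{s_n}{n}\,w_k\Big(H_k-F-\frac z{s_n}\Big),$$
and, for $t\in\mathbb R$,
$$R_n=Ee^{\mathrm itS_n(z)}-\prod_{k=1}^nEe^{\mathrm it\xi_k}.$$
The lemmas below show that $S_n(z)$ converges in law to $\mathcal N(-z,\sigma^2)$. Hence $P(S_n(z)\le0)\to\Phi(z/\sigma)$, where $\Phi$ is the standard normal distribution function.

On $\{\widehat F_D>0\}$, the inequality $S_n(z)\le0$ is equivalent to $s_n(\widehat F^x(y)-F)\le z$. So it remains to see that $P(\widehat F_D\le0)\to0$. If $\widehat F_D\le0$ and $z>0$, then $S_n(-z)\le S_n(z)$. Therefore
$$P(\widehat F_D\le0)\le P(S_n(z)\ge0)+P(S_n(-z)\le0)\to2\Phi(-z/\sigma),$$
and $z$ can be taken arbitrarily large. $\square$

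In the three lemmas, $z$ and $t$ are fixed, (H1)–(H4) hold, and $M_1\ne0$.

**Lemma 3.2.** *We have $|\xi_k|\le C\rho_k\mathbf 1_{A_k}/s_n$ and $\prod_{k\le n}Ee^{\mathrm it\xi_k}\to e^{-\mathrm itz-\sigma^2t^2/2}$.*

**Lemma 3.3.** *Under form (i) of (H6), $R_n\to0$.*

**Lemma 3.4.** *Under form (ii) of (H6), $R_n\to0$.*

The next two statements concern the role of (H6). They are not used in the proof of the theorem.

**Proposition 3.5.** *Assume (H1), (H3), (H5) and $\phi_n\to0$. Suppose that for some $\theta\in(0,1]$ we have $a>1+1/\theta$ and*
$$P(A_j\cap A_k)\le C\max(\phi_j,\phi_k)^{1+\theta}\qquad(j\ne k).$$
*Then form (i) of (H6) holds.*

The case $\theta=1$ covers the dependence assumptions of [3], which give $P(A_j\cap A_k)\le C\phi_j\phi_k$ and $a>2$. This joint bound also gives $\Delta_n\le Cv_n\phi_n$. Slower mixing is therefore allowed whenever some $v_n=o(1/\phi_n)$ satisfies $\sqrt{n/\phi_n}\,\alpha(v_n)\to0$.

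**Proposition 3.6.** *There is a $1$-dependent model satisfying (H1)–(H5), with $\sigma^2>0$, in which the conclusion of Theorem 3.1 fails. It also admits integers $v_n\to\infty$ with $v_n=o(s_n)$ and $\sqrt{n/\phi_n}\,\alpha(v_n)\to0$.*

## 4. Appendix

The weights $\rho_k/n$ are nonnegative, each tends to $0$ for fixed $k$, and their sum tends to $\gamma_1$. Toeplitz's lemma therefore gives
$$c_k\to c\quad\Longrightarrow\quad\frac1n\sum_{k\le n}\rho_kc_k\to\gamma_1c.\tag{4.1}$$

*Proof of Lemma 3.2.* The moment computations are standard (compare [2, 11]). For $0\le u<1$ we have $K^r(u)=K^r(1)-\int_0^1(K^r)'(s)\mathbf 1_{\{u<s\}}\,ds$. By (H3)(i) and dominated convergence,
$$\frac{EK_k^r}{\phi_k}=K^r(1)-\int_0^1(K^r)'(s)\frac{\phi_x(sa_k)}{\phi_k}\,ds\to M_r\qquad(r=1,2).$$
Thus $|w_k|\le C\mathbf 1_{A_k}/\phi_k$ and $\phi_kEw_k^2\to M_2/M_1^2$. In particular,
$$|\xi_k|\le\frac{C\rho_k}{s_n}\mathbf 1_{A_k},\qquad E\xi_k^2\le\frac{C\rho_k}{n},\qquad E|\xi_k|^3\le\frac{C\rho_k^2}{ns_n}.\tag{4.2}$$

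Both $H$ and $H^2$ are distribution functions, and $d(H^2)\le2\,dH$. By Fubini's theorem, (H2) and (H4), we have on $A_k$
$$E[H_k^r\mid X_k]=\int F^{X_k}(y-b_ku)\,d(H^r)(u)=F+O(\delta_k)\qquad(r=1,2).\tag{4.3}$$
The finitely many $k$ for which the ball of radius $a_k$ is not contained in $N_x$ are absorbed in the constant. Since $Ew_k=1$ and $E|w_k|\le C$, it follows that
$$E\xi_k=-\frac zn+O\Big(\frac{s_n\delta_k}{n}\Big),\qquad E\xi_k^2=\frac{\rho_k}{n}\,\phi_kEw_k^2\,\Big\{F(1-F)+\frac{z^2}{s_n^2}+O(\delta_k)\Big\}.$$
Now (H3), (4.1) and (4.2) give
$$\sum_kE\xi_k\to-z,\qquad\sum_k(E\xi_k)^2\to0,\qquad\sum_kE\xi_k^2\to\sigma^2,\qquad\sum_kE|\xi_k|^3\to0.$$
By Lyapunov's central limit theorem, a sum of independent copies of $\xi_1,\dots,\xi_n$ converges in law to $\mathcal N(-z,\sigma^2)$. Its characteristic function is the product in the statement. $\square$

*Proof of Lemma 3.3.* Let $v=v_n$, $U_k=e^{\mathrm it\xi_k}$ and $P_k=U_1\cdots U_k$, with $P_k=1$ for $k\le0$. Since $EP_k=EP_{k-1}\,EU_k+\operatorname{Cov}(P_{k-1},U_k)$ and $|EU_k|\le1$, induction gives
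$$\Big|EP_n-\prod_{k\le n}EU_k\Big|\le\sum_{k\le n}|\operatorname{Cov}(P_{k-1},U_k)|.\tag{4.4}$$
Telescoping with $P_j-P_{j-1}=P_{j-1}(U_j-1)$, we get
$$\operatorname{Cov}(P_{k-1},U_k)=\operatorname{Cov}(P_{k-v},U_k-1)+\sum_{\max(0,k-v)<j<k}\operatorname{Cov}\big(P_{j-1}(U_j-1),\,U_k-1\big).$$
Here $|P_j|=1$, and $|U_k-1|\le C\rho_k\mathbf 1_{A_k}/s_n$ by (4.2). By (2.1), the first term has modulus at most $C\alpha(v)\rho_k/s_n$. Estimating the $j$-th term both directly and by (2.1) bounds its modulus by
$$C\,\frac{\rho_j\rho_k}{s_n^2}\min\{P(A_j\cap A_k)+\phi_j\phi_k,\ \alpha(k-j)\}.$$
Summing, we obtain $|R_n|\le C\sqrt{n/\phi_n}\,\alpha(v_n)+C\Delta_n\to0$. $\square$

*Proof of Lemma 3.4.* We use (4.4) again, now with a second-order expansion in the manner of [16, 17]. Centring does not change $|R_n|$, so we work with $\zeta_k=t(\xi_k-E\xi_k)$. By (4.2) and form (ii) of (H6),
$$|\zeta_k|\le\frac{C\rho_k}{s_n},\qquad E\zeta_k^2\le\frac{C\rho_k}{n},\qquad\Gamma_n:=\sum_{j\ne k}|E\zeta_j\zeta_k|\to0.$$

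Put $v=v_n$, $L=(s_n/v)^{1/2}\to\infty$ and $J=\{k\le n:\rho_k>L\}$. For decreasing bandwidths, $J$ is eventually empty. In general,
$$\sum_{k\in J}E\zeta_k^2\le\frac{C}{nL}\sum_{k\le n}\rho_k^2\to0,\qquad\text{so}\qquad E\Big(\sum_{k\in J}\zeta_k\Big)^2\to0.$$
Replacing $\zeta_k$ by $0$ for $k\in J$ changes $Ee^{\mathrm i\sum\zeta_k}$ by at most $E|\sum_J\zeta_k|$, and $\prod Ee^{\mathrm i\zeta_k}$ by at most $\sum_JE\zeta_k^2$. Hence we may also assume that $|\zeta_k|\le\varepsilon:=CL/s_n$, where $v\varepsilon=C/L\to0$.

Define $U_k=e^{\mathrm i\zeta_k}$ and $P_k=U_1\cdots U_k$, with $\zeta_k=0$ and $P_k=1$ for $k\le0$. Set
$$\eta_k=U_k-EU_k,\qquad T_k=\sum_{k-v<j<k}\zeta_j,\qquad T_k'=\sum_{k-2v<j\le k-v}\zeta_j.$$
Then $|\eta_k|\le2\|\zeta_k\|_\infty$ and
$$P_{k-1}=P_{k-v}+P_{k-2v}(e^{\mathrm iT_k}-1)+P_{k-2v}(e^{\mathrm iT_k'}-1)(e^{\mathrm iT_k}-1).$$
Multiply by $\eta_k$ and take expectations. Apply (2.1) to the first two terms, separating the factors $P_{k-v}$ and $P_{k-2v}$, and bound the third directly. This gives
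$$|\operatorname{Cov}(P_{k-1},U_k)|\le C\alpha(v)\frac{\rho_k}{s_n}+\big|E(e^{\mathrm iT_k}-1)\eta_k\big|+\varepsilon\,(ET_k^2+ET_k'^2).$$
We have $ET_k=0$ and $|T_k|\le v\varepsilon$. Using $|e^{\mathrm iu}-1-\mathrm iu|\le u^2/2$ twice,
$$\big|E(e^{\mathrm iT_k}-1)\eta_k\big|\le|ET_k(U_k-1)|+\varepsilon ET_k^2\le|ET_k\zeta_k|+v\varepsilon E\zeta_k^2+\varepsilon ET_k^2.$$
Each index occurs in at most $v$ of the sums $T_k$ and at most $v$ of the sums $T'_k$. Thus
$$\sum_k(ET_k^2+ET_k'^2)\le2v\Big(\sum_kE\zeta_k^2+\Gamma_n\Big)\le Cv.$$
Now (4.4) yields $|R_n|\le C\sqrt{n/\phi_n}\,\alpha(v)+\Gamma_n+Cv\varepsilon+o(1)\to0$. $\square$

*Proof of Proposition 3.5.* Since $\alpha(l)\to0$, we can choose $v_n$ so large that $\sqrt{n/\phi_n}\,\alpha(v_n)\to0$. Put $p_{jk}=\max(\phi_j,\phi_k)$. Then $\phi_j\phi_k\le p_{jk}^{1+\theta}$ and $(\phi_j\phi_k)^{-1}\le(\phi_j^{-1}+\phi_k^{-1})/p_{jk}$, so
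$$\Delta_n\le\frac Cn\sum_{k\le n}\rho_kc_k,\qquad c_k=\sum_{j\ge1,\ j\ne k}\min\Big\{p_{jk}^\theta,\ \frac{\alpha(|j-k|)}{p_{jk}}\Big\}.$$
For a fixed lag $j-k$, the minimum tends to $0$ as $k\to\infty$. It is also at most the weighted geometric mean $\alpha(|j-k|)^{\theta/(1+\theta)}$, which is summable over the lag because $a>1+1/\theta$. So $c_k\to0$ by dominated convergence, and (4.1) gives $\Delta_n\to0$. $\square$

*Proof of Proposition 3.6.* Let $W_k$ be independent and uniform on $[-1,1]^2$. Let $\tau_k$ be independent fair $\{0,1\}$ variables, independent of the $W_k$. The sequence $(X_k,Y_k)=W_{k+\tau_k}$ is stationary and $1$-dependent. Take
$$\mathcal F=\mathbb R,\qquad x=y=0,\qquad K\equiv1,\qquad H=\Phi,\qquad a_k=b_k=k^{-1/2}.$$
Then $\phi_k=k^{-1/2}$, and (H1)–(H5) hold with $\beta_1=\beta_2=1$, $\beta_x(s)=s$ and $\gamma_r=2/(r+2)$. Since $F=1/2$ and $M_1=M_2=1$, we get $\sigma^2=1/6$. The choice $v_n=\lceil\log(n+1)\rceil$ has the stated properties.

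Take $z=0$. By symmetry the $\xi_k$ are centred. Observations $k$ and $k+1$ use the same $W$ with probability $1/4$, and otherwise use independent ones. Hence, with $o(1)$ referring to $k\to\infty$,
$$E\xi_k^2=n^{-3/2}k^{1/2}\big(\tfrac14+o(1)\big),\qquad E\xi_k\xi_{k+1}=n^{-3/2}k^{1/2}\big(\tfrac1{16}+o(1)\big).$$
It follows that $ES_n(0)^2\to\frac16+\frac1{12}=\frac14$.

The even-indexed terms of $S_n(0)$ are independent, as are the odd-indexed ones, and $\sum_kE\xi_k^4\le n^{-3}\sum_{k\le n}k^{3/2}\to0$. So $ES_n(0)^4$ is bounded, and $S_n(0)^2$ is uniformly integrable. Moreover $E\widehat F_D=1$ and $\operatorname{Var}\widehat F_D\le3n^{-2}\sum_{k\le n}k^{1/2}\to0$.

If the conclusion of Theorem 3.1 held, $S_n(0)$ would therefore converge in law to $\mathcal N(0,\frac16)$. Uniform integrability would give $ES_n(0)^2\to\frac16$, a contradiction. $\square$
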